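# APPROXIMATING WEIGHT UPDATES WITH KEY–VALUE PREFIXES AT THE OPTIMAL SPECTRAL RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A key–value prefix can replace a bilinear weight update in linear attention when its length $n$ reaches the rank of the update. For shorter prefixes, the known error guarantee is proportional to the singular value $\sigma_{n+1}$. We show that the correct quantity is

$$\Phi_n=\max_{m>n}\frac{\sqrt{m-n}}{\sigma_1^{-1}+\dots+\sigma_m^{-1}},$$

which never exceeds $\sigma_{n+1}$ and can be smaller by a factor of $n+1$. For every spectrum, every prefix length and every response length $T$, the worst-case total variation error of the best prefix is $\min\{1,\sqrt T(g\Phi_n+\bar\nu)\}$ up to universal constants. Here $g$ bounds the readout and $\bar\nu$ bounds the non-bilinear part of the update. We also determine the error at the worst state and token when the numbers of queries and tokens are limited. The optimal prefixes come from a matrix martingale that loses one unit of rank at each step.

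## 1 INTRODUCTION

Behavior that a language model acquires through training can sometimes be supplied through its context instead. Context is a limited resource, so the value of this substitution depends on how much of it is needed.

Anonymous (2026) makes the question precise for one linear-attention head. A prefix of length $n$ acts there through a matrix of rank at most $n$. If the bilinear part of an update has singular values $\sigma_1\ge\sigma_2\ge\cdots$, the main prefix result of that paper (Theorem 3) bounds the error of the best prefix by

$$E_n^{\rm KV}\le\min\Big\{1,\tfrac{\sqrt T}{4}\big(2g\,\sigma_{n+1}+\bar\nu\big)\Big\}.\tag{1.1}$$

The prefix used is the truncated singular value decomposition. The accompanying lower bound involves two conditioning constants, a task probability and a token probability, and it does not grow with $T$. The two bounds can therefore be arbitrarily far apart. For a flat spectrum, (1.1) gives no benefit from a longer prefix until its length equals the rank.

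This paper has three results. First, we replace $\sigma_{n+1}$ by $\Phi_n$ and prove a matching lower bound for each spectrum, with the same $n$ on both sides and no additional assumption (Theorem 1). Second, we find the corresponding rate for the worst state and token, and recover $\sigma_{n+1}$ as its limit when the numbers of queries and tokens tend to infinity (Theorem 3). Third, we construct a random low-rank matrix that attains both rates without knowing the individual queries, the readout vectors or the aligned policy (Theorem 4).

## 2 RELATED WORK

Prefixes were introduced as a tuning method by Li & Liang (2021). Their additive action in linear attention is the fast-weight view of Schlag et al. (2021). We take the model, the error measures and the passage from per-token divergence to response error from Anonymous (2026). For low-rank adapters, Conangla Planes (2026) brackets the divergence between attention distributions by the spectral tail of a data-weighted update, under moment and probability-floor conditions. Our policy lower bound likewise combines a weighted spectral tail with a fourth-moment estimate.

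Random projection (Johnson & Lindenstrauss, 1984) gives rank-$n$ approximations with error of order $\sigma_1\sqrt{\log N/n}$ on $N^2$ prescribed entries (Alon et al., 2013; Udell & Townsend, 2019; Budzinskiy, 2023). For the Euclidean inner product, lower bounds are due to Larsen & Nelson (2016) and Alon & Klartag (2017). Jain (2026) obtains the sharp embedding dimension by reducing rank along an adaptive random walk on symmetric matrices. These results correspond to flat spectra or use only the largest singular value.

Another line of work uses the whole spectrum but measures a different error. Benzing et al. (2019) and Barnes et al. (2025) find the best unbiased low-rank approximation in Frobenius norm, and Liu (2026) does so for the mean squared error of a matrix–vector product. A maximum shaped like $\Phi_n$, with squared singular values, appears in randomized linear approximation in Hilbert spaces (Novak, 1992). A logit sees only one component of the error vector, which can be much smaller than its norm. A softmax also requires exponential moments, because a large error on a rare token can take over the distribution. We control these moments at the optimal scale for every spectrum.

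## 3 SETUP

**Model and prefixes.** A task $x$ is drawn from a distribution $D$ on a finite set. A response has $T$ tokens from a finite vocabulary, and a state is a pair $s=(x,y_{<t})$. The base policy $\pi_\theta(\cdot\mid s)$ is the softmax of the logits

$$z(s,v)=\mathbf q(s)^\top K_s^\top V_s\,\mathbf g_v .$$

Here $\mathbf q(s)\in\mathbb R^d$ is the query, $\mathbf g_v\in\mathbb R^d$ is the readout vector of token $v$, and the rows of $K_s,V_s$ are the keys and values of the state. A prefix $P$ appends rows $P_K,P_V\in\mathbb R^{n\times d}$. This adds $\mathbf q(s)^\top B_P\mathbf g_v$ to the logit, where $B_P=P_K^\top P_V$ ranges over all matrices of rank at most $n$. Call the resulting policy $\pi_{\theta,P}$.

**Updates.** The aligned policy $\pi_{\theta'}$ is strictly positive and is given with a decomposition

$$\log\frac{\pi_{\theta'}(v\mid s)}{\pi_\theta(v\mid s)}\equiv\mathbf q(s)^\top B^\star\mathbf g_v+\nu(s,v),$$

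where $\equiv$ ignores terms that do not depend on $v$. We take $B^\star$ to be *canonical*: its columns lie in the span of the queries, and its rows lie in the span of the differences $\mathbf g_v-\mathbf g_{v'}$. Projecting onto these spans preserves the decomposition.

**Errors.** Write $\operatorname{osc}f=\max_vf(v)-\min_vf(v)$. The policy error of a prefix and its optimum are

$$d(P)=\mathbb E_{x\sim D}\operatorname{TV}\big(\pi_{\theta,P}(y\mid x),\pi_{\theta'}(y\mid x)\big),\qquad E_n^{\rm KV}=\inf_{|P|\le n}d(P).$$

The optimal worst-state residual is

$$H_n=\inf_{|P|\le n}\max_s\operatorname{osc}\big(\mathbf q(s)^\top(B_P-B^\star)\mathbf g_\cdot-\nu(s,\cdot)\big).$$

**Instances.** Fix $T\ge1$, $g>0$, $\bar\nu\ge0$ and $\sigma_1\ge\dots\ge\sigma_r>0$. An *instance* is a model, a task distribution and an update such that

$$\|\mathbf q(s)\|\le1,\qquad\|\mathbf g_v\|\le g,\qquad\operatorname{osc}\nu(s,\cdot)\le\bar\nu$$

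for all $s,v$, and the nonzero singular values of $B^\star$ are exactly $\sigma_1,\dots,\sigma_r$. An instance has *size at most $N$* if it has at most $N$ tokens and at most $N$ distinct queries.

**Spectral quantities.** Put $S_m=\sum_{i\le m}\sigma_i^{-1}$. For an integer $u\ge1$, define

$$\Phi_{n,u}=\max_{n<m\le r}\frac{\sqrt{u\,(m-n+u-1)}}{S_m+(u-1)/\sigma_m},\qquad\Phi_n=\Phi_{n,1}=\max_{n<m\le r}\frac{\sqrt{m-n}}{S_m}.\tag{3.1}$$

For $n\ge r$ we set these quantities and $\sigma_{n+1}$ to zero.

## 4 HOW CLOSELY CAN A SHORT PREFIX FOLLOW THE ALIGNED POLICY?

We begin with the error on complete responses and then compare the answer with (1.1).

### 4.1 THE OPTIMAL RATE FOR EVERY SPECTRUM

**Theorem 1 (policy error).** *For every spectrum and all $n\ge0$, $T\ge1$, $g>0$ and $\bar\nu\ge0$:*

*(i) Every instance satisfies*

$$E_n^{\rm KV}\le\min\big\{1,\ \sqrt T\,\big(12\,g\,\Phi_n+\tfrac14\bar\nu\big)\big\}.$$

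*The bound holds in expectation for a random prefix whose distribution depends only on $B^\star$ and $n$.*

*(ii) Some instance, in which $\theta'$ differs from $\theta$ only in the value weights, satisfies*

$$E_n^{\rm KV}\ge\tfrac1{100}\min\big\{1,\ \sqrt T\,(g\,\Phi_n+\bar\nu)\big\}.$$

The two parts are proved in Appendices C.1 and D.2.

Thus no bound in terms of the spectrum, $n$, $T$, $g$ and $\bar\nu$ can improve on part (i) by more than a universal factor.

### 4.2 WHEN TRUNCATION IS OPTIMAL

The gain over (1.1) is governed by $\Gamma_n=\sum_{i\le n+1}\sigma_{n+1}/\sigma_i\in[1,n+1]$. This is a soft count of the leading singular values that are comparable to $\sigma_{n+1}$.

**Proposition 2 (comparison).** *Let $n<r$.*

*(a) $\sigma_{n+1}/\Gamma_n\le\Phi_n\le\sigma_{n+1}/\sqrt{\Gamma_n}$.*

*(b) $\Phi_n\le\sigma_{j+1}/(2\sqrt{n-j})$ for $0\le j<n$.*

*(c) $\Phi_{n,u}\le(u/u')\,\Phi_{n,u'}$ for $u\ge u'$. Moreover, $\Phi_{n,u}\le\sigma_{n+1}$, and $\Phi_{n,u}\to\sigma_{n+1}$ as $u\to\infty$.*

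Appendix A proves the proposition and the following table, in which $n\ge1$.

| Spectrum | $\sigma_{n+1}$ | $\Phi_n$ |
|---|---|---|
| $\sigma_i=1$, $r\ge2n$ | $1$ | $1/(2\sqrt n)$ |
| $\sigma_i=1$, $n<r\le2n$ | $1$ | $\sqrt{r-n}/r$ |
| $\sigma_i=1$ for $i\le n+1$, and $\sigma_i\le1/n$ afterwards | $1$ | $\Theta(1/n)$ |
| $\sigma_i=i^{-\alpha}$, $\alpha>0$, $r\ge2n$ | $\Theta_\alpha(n^{-\alpha})$ | $\Theta_\alpha(n^{-\alpha-1/2})$ |
| $\sigma_i=c^i$, $0<c<1$ | $c^{n+1}$ | $\Theta_c(c^{n+1})$ |

By (a), $\sigma_{n+1}$ has the right order exactly when $\Gamma_n$ stays bounded. In other cases a better analysis of truncation cannot close the gap, since the truncated prefix has error of order $\min\{1,\sqrt Tg\sigma_{n+1}\}$ on some instance (end of Appendix D.2).

The bound in (b) is the rate of keeping $j$ singular directions and randomly projecting the rest. The third row shows that this rate can also be too large, by a factor of order $\sqrt n$.

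When $\bar\nu=0$, Theorem 1(i) and (b) show that a prefix of length $\lceil36\,Tg^2\sigma_1^2/\varepsilon^2\rceil$ achieves error $\varepsilon$, whatever the rank, head dimension and vocabulary. For $\varepsilon<1/100$, Theorem 1(ii) and the first row show that this order is necessary for flat spectra of large rank.

## 5 HOW CLOSELY CAN IT FOLLOW AT EVERY STATE AND TOKEN?

The residual $H_n$ charges for every token at every state, however unlikely. The number of queries and tokens now matters, and it enters through the parameter $u$ of (3.1).

**Theorem 3 (worst-state residual).** *Let $N\ge2$ and $u=\lceil\ln N\rceil$. For every spectrum and all $n,T,g,\bar\nu$:*

*(i) Every instance of size at most $N$ satisfies $H_n\le72\,g\,\Phi_{n,u}+\bar\nu$.*

*(ii) If $N\ge36r^2$, some instance of size at most $N$, given by a value-weight update, satisfies $H_n\ge\frac1{30}(g\,\Phi_{n,u}+\bar\nu)$.*

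The two parts are proved in Appendices C.2 and D.3.

If all $\sigma_i=1$, $r\ge2n$ and $u\le n$, then $\Phi_{n,u}=\frac12\sqrt{u/n}$, which is the Johnson–Lindenstrauss rate. If instead $r=n+1$, then $\Phi_{n,u}=u/(n+u)$. For every spectrum, Proposition 2(c) identifies $\sigma_{n+1}$ as the limit $N\to\infty$.

## 6 CONSTRUCTING THE PREFIX

Both upper bounds follow from one statement about matrices. Either truncation is already good enough, or an unbiased random approximation concentrates at the required scale in every pair of directions.

**Theorem 4 (random rank reduction).** *Let $B$ have nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$. Let $n<r$ and $u\ge1$, and write $\Phi=\Phi_{n,u}$. If $\sigma_{n+1}>3\Phi$, there is a finitely supported random matrix $\widehat B$ of rank at most $n$ such that $\mathbb E\widehat B=B$ and*

$$\log\mathbb E\exp\big(\lambda\,\mathbf a^\top(\widehat B-B)\mathbf b\big)\le\frac{(12\lambda\Phi)^2}{u}\tag{6.1}$$

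*whenever $\|\mathbf a\|,\|\mathbf b\|\le1$ and $|\lambda|\le u/(12\Phi)$.*

The proof is in Appendix B.

The construction splits the spectrum at a threshold. The part below the threshold is compressed by the usual random sign projection. The part above it loses one unit of rank at a time through mean-zero steps.

Each step is an unbiased form of Wedderburn's rank-one reduction (see Chu et al., 1995), with random signs cancelling the off-diagonal terms as in Benzing et al. (2019). We control the step sizes with a resolvent potential, in the spirit of Batson et al. (2012). The main observation is that this potential cannot increase, because each step preserves the diagonal in the current eigenbasis.

## 7 DISCUSSION

Rank determines whether a prefix can reproduce a bilinear update exactly. The cost of approximate reproduction is determined by the sums of reciprocal singular values. In particular, slow spectral decay does not prevent a prefix of dimension-independent length from following the aligned policy.

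The results concern one unnormalized linear-attention head with free prefix keys and values. We have not optimized the constants, and (1.1) can be numerically better when $\Gamma_n$ is small. Our lower bounds hold for the worst instance with a given spectrum. They complement the instance-dependent lower bound of Anonymous (2026), and a particular instance may be easier. Finally, the two sides of Theorem 3 are matched only for $N\ge36r^2$. Theorem 1 has no such restriction.

## A FOUNDATIONS

Throughout, $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ and vector norms are Euclidean.

**Standard facts.** We use the chain rule for the Kullback–Leibler divergence and the following inequalities.

- *Pinsker:* $\operatorname{TV}\le\sqrt{\operatorname{KL}/2}$.
- *Hoeffding:* $\log\mathbb Ee^f-\mathbb Ef\le(\operatorname{osc}f)^2/8$.
- *Khintchine:* for a uniform sign vector $\omega$ and an integer $k\ge1$, $\mathbb E\langle\mathbf a,\omega\rangle^{2k}\le(2k-1)!!\,\|\mathbf a\|^{2k}$. The case $k=2$ needs only four-wise independence.
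- *Chebyshev's association inequality:* $\mathbb E[f(X)h(X)]\ge\mathbb Ef(X)\,\mathbb Eh(X)$ for nondecreasing $f,h$.

**Proof of Proposition 2.** (a) The choice $m=n+1$ gives the lower bound. For $m=n+k$ we have $\sigma_{n+1}S_m\ge\Gamma_n+k-1\ge\max\{\Gamma_n,k\}\ge\sqrt{\Gamma_nk}$, which gives the upper bound.

(b) We have $\sigma_{j+1}S_m\ge m-j\ge2\sqrt{(m-n)(n-j)}$.

(c) Passing from $u'$ to $u$ multiplies each numerator in (3.1) by at most $u/u'$ and does not decrease the denominator. With $J=m-n+u-1\ge u$, the numerator is $\sqrt{uJ}\le J$ and the denominator is at least $J/\sigma_{n+1}$. Hence $\Phi_{n,u}\le\sigma_{n+1}$. The term $m=n+1$ equals $u/(S_n+u/\sigma_{n+1})$, which tends to $\sigma_{n+1}$. ∎

**The table.** The function $\sqrt{m-n}/m$ increases up to $m=2n$ and then decreases, which gives the first two rows. In the third row, $S_{n+1}=n+1$ and $S_{n+k}\ge kn$. In the fourth, $m^{\alpha+1}/(\alpha+1)\le S_m\le m^{\alpha+1}$, and $m=2n$ gives the lower bound. In the fifth, $\Gamma_n\le1/(1-c)$.

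## B PROOFS FOR THE CONSTRUCTION

### B.1 ONE STEP OF RANK REDUCTION

**The objects.** Fix $\rho>0$. For a positive semidefinite matrix $A$, define the potential

$$\Psi(A)=\operatorname{tr}\big[A(A+\rho I)^{-1}\big].$$

Suppose that $A=U\operatorname{diag}(a_1,\dots,a_\ell)U^\top$ has rank $\ell\ge2$, where $U$ has orthonormal columns. The sum $\sum_i\mu/(a_i+\mu)$ increases from $0$ to $\ell$ with $\mu$, so there is a unique $\mu>0$ with

$$\sum_{i=1}^\ell\frac{\mu}{a_i+\mu}=1.\tag{B.1}$$

For $\omega\in\{\pm1\}^\ell$, put

$$A'=A-\mu\,U(\omega\omega^\top-I)U^\top.\tag{B.2}$$

**Lemma 5 (one step).** *For every $\omega$, the matrix $A'$ is positive semidefinite of rank $\ell-1$, and $\Psi(A')\le\Psi(A)$. If $\ell-\Psi(A)\ge k\ge1$, then $\mu\le\rho/k$.*

**Proof.** *Step 1: the rank.* Let $F=\operatorname{diag}(a_i+\mu)$ and $\mathbf z=\sqrt\mu\,F^{-1/2}\omega$. By (B.1), $\mathbf z$ is a unit vector. We have $A'=UCU^\top$ with

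$$C=F-\mu\omega\omega^\top=F^{1/2}(I-\mathbf z\mathbf z^\top)F^{1/2}.$$

This matrix is positive semidefinite of rank $\ell-1$.

*Step 2: the potential.* Since $\omega_i^2=1$, we have $C_{ii}=a_i$. Write $C=\sum_jc_j\mathbf y_j\mathbf y_j^\top$ in an orthonormal eigenbasis. The function $f(a)=a/(a+\rho)$ is concave on $[0,\infty)$, so

$$f(a_i)=f\Big(\sum_j\mathbf y_j(i)^2c_j\Big)\ge\sum_j\mathbf y_j(i)^2f(c_j).$$

Summing over $i$ gives $\Psi(A)\ge\Psi(A')$.

*Step 3: the step size.* We have $\sum_i\rho/(a_i+\rho)=\ell-\Psi(A)\ge k\ge1$, so (B.1) forces $\mu\le\rho$. Therefore

$$1=\sum_i\frac\mu{a_i+\mu}\ge\sum_i\frac\mu{a_i+\rho}\ge\frac{\mu k}\rho.\qquad∎$$

**Lemma 6 (one increment).** *Let $\|L\|_{\rm op}\le1$ and $\|\mathbf a\|,\|\mathbf b\|\le1$, and let $\omega$ be a uniform sign vector. For $|\lambda|<1/2$,*

$$\log\mathbb E\exp\big(\lambda\,\mathbf a^\top L(\omega\omega^\top-I)L^\top\mathbf b\big)\le\frac{3\lambda^2}{2(1-2|\lambda|)}.$$

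**Proof.** The exponent is $\lambda(Y-\mathbb EY)$ with $Y=\langle L^\top\mathbf a,\omega\rangle\langle L^\top\mathbf b,\omega\rangle$. The Cauchy–Schwarz and Khintchine inequalities give $\mathbb E|Y|^k\le(2k-1)!!$. For $k\ge2$ we have $(2k-1)!!/k!\le\frac32\,2^{k-2}$. Expanding the exponential gives

$$\mathbb Ee^{\lambda Y}\le1+\lambda\mathbb EY+\frac{3\lambda^2}{2(1-2|\lambda|)}.$$

Now use $\log x\le x-1$. ∎

### B.2 THEOREM 4

**Idea of the proof.** We choose a threshold $\rho$ and an integer $J$ so that the part of $\Sigma$ above the threshold has potential at most $n-2J$. Its rank can then be lowered to $n-J$ by steps whose squared sizes sum to at most $\rho^2/J$. The remaining $J$ units of rank carry a random projection of the rest.

**Proof of Theorem 4.** By the singular value decomposition, it suffices to treat $B=\Sigma$.

*Step 1: the threshold.* For $n<m\le r$, put $J_m=m-n+u-1$ and $\rho_m=3\Phi\sqrt{J_m/u}$. By hypothesis, $\sigma_{n+1}>3\Phi=\rho_{n+1}$. Let $m$ be the largest index with $\sigma_m>\rho_m$, and write $J=J_m$ and $\rho=\rho_m$. Then $J\ge u$. If $m<r$, maximality gives $\sigma_{m+1}\le\rho_{m+1}\le\sqrt2\rho$.

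Split $\Sigma=A_m+R$, where

$$A_m=\operatorname{diag}(\sigma_1-\rho,\dots,\sigma_m-\rho,0,\dots,0).$$

Both parts are positive semidefinite, $A_m$ has rank $m$, and $\|R\|_{\rm op}\le\sqrt2\rho$.

*Step 2: the initial potential.* By (3.1), $S_m+(u-1)/\sigma_m\ge\sqrt{uJ}/\Phi$. Multiplying by $\rho$ and using $\rho<\sigma_m$ gives $\rho S_m+u-1\ge3J$. Hence

$$\Psi(A_m)=\sum_{i\le m}\frac{\sigma_i-\rho}{\sigma_i}=m-\rho S_m\le m+u-1-3J=n-2J.$$

The potential is positive, so $n-J>J\ge1$.

*Step 3: lowering the rank.* For $\ell=m,m-1,\dots,n-J+1$, obtain $A_{\ell-1}$ from $A_\ell$ by (B.2). Use a fresh uniform sign vector each time, and any fixed rule for choosing the eigenbasis. By Lemma 5, $A_\ell$ has rank $\ell$ and $\Psi(A_\ell)\le n-2J$ throughout. The step taken at rank $\ell$ therefore has size

$$\mu_\ell\le\frac{\rho}{\ell-n+2J}.$$

The denominators are distinct integers larger than $J$. So these deterministic bounds are at most $\rho/J$, and their squares sum to at most $\rho^2\sum_{k>J}k^{-2}\le\rho^2/J$.

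*Step 4: projecting the rest.* With fresh sign vectors $\omega_1,\dots,\omega_J\in\{\pm1\}^r$, define

$$\widehat R=\frac1J\sum_{j=1}^JR^{1/2}\omega_j\omega_j^\top R^{1/2},\qquad\widehat B=A_{n-J}+\widehat R.$$

The rank of $\widehat B$ is at most $n$. The matrix $L=(R/(\sqrt2\rho))^{1/2}$ has norm at most one, and

$$\widehat R-R=\sum_{j=1}^J\frac{\sqrt2\rho}{J}\,L(\omega_j\omega_j^\top-I)L^\top.$$

*Step 5: exponential moments.* By Steps 3 and 4, $\widehat B-\Sigma$ is a sum of increments $c_iL_i(\omega_i\omega_i^\top-I)L_i^\top$. Here $c_i$ and $L_i$ are determined by earlier signs, $\|L_i\|_{\rm op}\le1$, and $\omega_i$ is fresh. Each increment has conditional mean zero, so $\mathbb E\widehat B=\Sigma$. Moreover $|c_i|\le\bar c_i$ for deterministic numbers satisfying

$$\max_i\bar c_i\le\frac{\sqrt2\rho}J=\frac{3\sqrt2\,\Phi}{\sqrt{uJ}}\le\frac{3\sqrt2\,\Phi}u,\qquad\sum_i\bar c_i^{\,2}\le\frac{3\rho^2}J=\frac{27\Phi^2}u.$$

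If $|\lambda|\le u/(12\Phi)$, then $2|\lambda|\bar c_i\le1/\sqrt2$. Apply Lemma 6 conditionally to each increment, starting from the last. The left side of (6.1) is then at most

$$\frac{3\lambda^2}{2(1-1/\sqrt2)}\cdot\frac{27\Phi^2}u\le\frac{144\,\lambda^2\Phi^2}u.\qquad∎$$

## C PROOFS FOR THE UPPER BOUNDS

**The objects.** Take $u=1$ for Theorem 1 and $u=\lceil\ln N\rceil$ for Theorem 3, and write $\Phi=\Phi_{n,u}$. If $\sigma_{n+1}\le3\Phi$, which includes $n\ge r$, let $B_P$ be the rank-$n$ truncation of $B^\star$. Otherwise let $B_P$ be the random matrix of Theorem 4. Put

$$X(s,v)=\mathbf q(s)^\top(B_P-B^\star)\mathbf g_v.$$

In the truncated case, $|X|\le g\sigma_{n+1}$, so at every state

$$\operatorname{osc}(X-\nu)\le6g\Phi+\bar\nu.\tag{C.1}$$

### C.1 THEOREM 1(i)

**Idea of the proof.** We average over the prefix before summing over tokens and states. This avoids a union bound over either.

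**Proof.** We may assume $12g\Phi\le1$, since otherwise the claimed bound equals $1$.

*Step 1: one state.* Let $p=\pi_{\theta'}(\cdot\mid s)$. The prefixed policy is proportional to $p\,e^{X-\nu}$, so

$$\operatorname{KL}\big(p\,\|\,\pi_{\theta,P}(\cdot\mid s)\big)=\log\mathbb E_pe^{X-\nu}-\mathbb E_p(X-\nu).$$

In the truncated case, Hoeffding's lemma and (C.1) bound this by $\kappa:=(6g\Phi+\bar\nu)^2/8$.

In the random case, Theorem 4 with $\lambda=g$ gives $\mathbb E_PX=0$ and $\mathbb E_Pe^X\le e^{144g^2\Phi^2}$ for every token. Jensen's inequality and Hoeffding's lemma then give

$$\mathbb E_P\operatorname{KL}\le144g^2\Phi^2+\log\mathbb E_pe^{-\nu}+\mathbb E_p\nu\le144g^2\Phi^2+\bar\nu^2/8=:\kappa.$$

*Step 2: complete responses.* The chain rule writes the divergence between response distributions as a sum of $T$ one-state divergences, averaged along aligned trajectories. These trajectories do not depend on $P$, so the expected sum is at most $T\kappa$. By the Pinsker and Jensen inequalities, in both cases

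$$\mathbb E_P\,d(P)\le\sqrt{T\kappa/2}\le\sqrt T\,(12g\Phi+\bar\nu/4).$$

Some prefix does at least as well as the average. ∎

### C.2 THEOREM 3(i)

**Proof.** The truncated case follows from (C.1). In the random case, the family $X(s,v)$ contains at most $N^2$ distinct random variables. Take $\lambda=u/(12g\Phi)$. By (6.1), $\mathbb Ee^{\pm\lambda X(s,v)}\le e^u$. For either sign, Jensen's inequality gives

$$\mathbb E\max_{s,v}\big(\pm X(s,v)\big)\le\frac{\log(N^2e^u)}\lambda\le\frac{3u}\lambda=36g\Phi.$$

Adding the two bounds gives $\mathbb E\max_s\operatorname{osc}(X-\nu)\le72g\Phi+\bar\nu$. ∎

## D PROOFS FOR THE LOWER BOUNDS

### D.1 TWO COMMON INGREDIENTS

The first lemma turns prescribed queries and readout vectors into an actual weight update. The second gives the error that every rank-$n$ matrix must leave.

**Lemma 7 (realization).** *Take a vocabulary of at least three tokens, vectors $\mathbf q_v,\mathbf g_v\in\mathbb R^r$ for each token, and $\beta\ge0$. There are a one-head model and a value-weight update with the following properties.*

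- *Tasks are indexed by pairs $(\zeta,v)$ with $\zeta\in\{\pm1\}$, and task $(\zeta,v)$ ends in token $v$.*
- *The query at any state ending in $v$ is $\mathbf q_v$.*
- *The aligned policy is uniform at every state.*
- *The base logits are $z(s,v)=-\mathbf q(s)^\top(\Sigma+\zeta\beta\,\mathbf e_1\mathbf e_1^\top)\mathbf g_v$.*

*If the queries and the differences $\mathbf g_v-\mathbf g_{v'}$ each span $\mathbb R^r$, the update has a decomposition with $B^\star=\Sigma$ and $\nu(s,v)=\zeta\beta\,\langle\mathbf q(s),\mathbf e_1\rangle\langle\mathbf g_v,\mathbf e_1\rangle$.*

**Proof.** Choose distinct tokens $v_{+1},v_{-1},v_0$. Put $\mathbf b_{v_\zeta}=-\zeta\beta\mathbf e_1$ for $\zeta=\pm1$, and $\mathbf b_v=0$ for all other tokens. For a position $p$, put $\mathbf k_p=\mathbf e_p$ if $p\le r$ and $\mathbf k_p=0$ otherwise. Embed token $v$ at position $p$ as

$$(\mathbf k_p,-\Sigma\mathbf k_p,0)+(0,\mathbf b_v,\mathbf q_v)\in\mathbb R^{3r}.$$

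The key, value and query maps read the three blocks in this order. Task $(\zeta,v)$ is the sequence $(v_\zeta,v_0,\dots,v_0,v)$ of length $r+1$. Keys vanish after position $r$, so $K_s^\top V_s=-\Sigma-\zeta\beta\mathbf e_1\mathbf e_1^\top$ at every state. The aligned model sets the value map to zero, which makes all its logits zero. ∎

**Lemma 8 (weighted error).** *Let $n<m\le r$ and $W=\operatorname{diag}(\sqrt{w_1},\dots,\sqrt{w_r})$, where $w_i\sigma_i\ge\tau>0$ for $i\le m$. If $\operatorname{rank}B_P\le n$, the leading $m\times m$ block $M$ of $W(B_P-\Sigma)W$ satisfies $\|M\|_{\rm op}\ge\tau$ and $\|M\|_F\ge\tau\sqrt{m-n}$.*

**Proof.** The leading block of $WB_PW$ has a kernel of dimension at least $m-n$. On that kernel $M$ acts as $-\operatorname{diag}(w_i\sigma_i)$, so $\|M\mathbf x\|\ge\tau\|\mathbf x\|$. Apply this to an orthonormal basis of the kernel. ∎

### D.2 THEOREM 1(ii)

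**Idea of the proof.** Queries and readout vectors are sign vectors whose $i$-th coordinate has squared size roughly proportional to $1/\sigma_i$. This makes the first $m$ singular directions equally important. Each generated token supplies a fresh query, so the evidence against a prefix accumulates along the response.

**Proof.** *Step 1: the instance.* Let $\mathcal S$ be a list of vectors in $\{\pm1\}^r$ whose uniform distribution is invariant under negation and has four-wise independent coordinates. The whole cube is such a list. Lists of length $O(r^2)$ also exist (Alon et al., 1986), so the vocabulary below can have size $O(r^4)$.

Let $w_1,\dots,w_r>0$ sum to one, and put $W=\operatorname{diag}(\sqrt{w_i})$. Tokens are pairs $v=(\xi,\eta)\in\mathcal S^2$, with $\mathbf q_v=W\xi$ and $\mathbf g_v=gW\eta$. Apply Lemma 7 with $\beta=\bar\nu/(2gw_1)$, and let $D$ be uniform.

The queries have norm $1$, the readout vectors have norm $g$, and $\nu$ takes the values $\pm\bar\nu/2$. The spanning conditions hold because $\mathcal S$ is symmetric and $\mathbb E\xi\xi^\top=I$. We therefore have an instance with the prescribed spectrum.

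*Step 2: the likelihood ratio.* Fix a prefix, and put

$$M_0=gW(B_P-\Sigma)W,\qquad M_\zeta=M_0-\tfrac12\zeta\bar\nu\,\mathbf e_1\mathbf e_1^\top.$$

Let $\xi_0$ be the first component of the task's last token. Write the response as $(\xi_t,\eta_t)_{t=1}^T$, and set

$$Z=\sum_{t=1}^T\xi_{t-1}^\top M_\zeta\,\eta_t.$$

All expectations below are under $D$ and the aligned policy. Under these, $\zeta$, the $\xi_t$ and the $\eta_t$ are independent and uniform. The prefixed logit of token $(\xi,\eta)$ at step $t$ is $\xi_{t-1}^\top M_\zeta\eta$. Multiplying the next-token probabilities shows that the likelihood ratio of the response is

$$\Lambda=e^Z/\mathbb E_\eta e^Z,$$

where $\mathbb E_\eta$ averages only over $\eta_1,\dots,\eta_T$.

*Step 3: symmetrization.* Negating every $\eta_t$ preserves the distribution and negates $Z$. Therefore

$$\mathbb E_\eta|\Lambda-1|\ge\tfrac12\,\mathbb E_\eta|\Lambda(\eta)-\Lambda(-\eta)|=\frac{\mathbb E_\eta\sinh|Z|}{\mathbb E_\eta\cosh|Z|}\ge\mathbb E_\eta\tanh|Z|.$$

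The last step is Chebyshev's association inequality for $\tanh$ and $\cosh$ on $[0,\infty)$. Hence

$$d(P)=\tfrac12\mathbb E|\Lambda-1|\ge\tfrac12\mathbb E\tanh|Z|.$$

*Step 4: moments.* Given $\zeta$, we have $Z=\xi^\top K\eta$, where $\xi$ concatenates $\xi_0,\dots,\xi_{T-1}$, $\eta$ concatenates $\eta_1,\dots,\eta_T$, and $K=I_T\otimes M_\zeta$. The two vectors are independent, and each has four-wise independent coordinates. Thus $\mathbb E[Z^2\mid\zeta]=\|K\|_F^2$. Writing $\mathbf k_j$ for the columns of $K$, the Khintchine and Cauchy–Schwarz inequalities give

$$\mathbb E[Z^4\mid\zeta]\le3\,\mathbb E_\xi\|K^\top\xi\|^4=3\sum_{j,j'}\mathbb E_\xi\langle\mathbf k_j,\xi\rangle^2\langle\mathbf k_{j'},\xi\rangle^2\le9\|K\|_F^4.$$

Averaging over the two values of $\zeta$, we obtain

$$\Delta^2:=\mathbb EZ^2=T\big(\|M_0\|_F^2+\bar\nu^2/4\big),\qquad\mathbb EZ^4\le18\Delta^4.$$

Suppose $\Delta>0$. Hölder's inequality gives $\mathbb E|Z|\ge\Delta^3/\sqrt{\mathbb EZ^4}\ge\Delta/\sqrt{18}$. Since $\tanh z\ge z/(1+z)$ for $z\ge0$, Cauchy–Schwarz gives

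$$\mathbb E\tanh|Z|\ge\frac{(\mathbb E|Z|)^2}{\mathbb E|Z|+\Delta^2}\ge\frac{\Delta}{\sqrt{18}+18\Delta}.$$

Together with Step 3, this yields

$$d(P)\ge\min\{1,\Delta\}/44.5,\tag{D.1}$$

which also holds trivially when $\Delta=0$.

*Step 5: the weights.* If $n<r$, let $m$ attain the maximum defining $\Phi_n$, and choose

$$w_i=0.999\,\frac{\mathbf 1\{i\le m\}}{\sigma_iS_m}+\frac{0.001}r.$$

Lemma 8 gives $\|M_0\|_F\ge0.999\,g\Phi_n$ for every prefix of length at most $n$. If $n\ge r$, this inequality holds for any weights. In both cases, Cauchy–Schwarz gives

$$\Delta\ge0.999\,\sqrt T\,(g\Phi_n+\bar\nu)/\sqrt5.$$

Insert this into (D.1) and use $44.5\sqrt5/0.999<100$. ∎

**The truncated prefix.** For $n<r$, choose instead weights with $w_{n+1}\ge1/2$. If $B_P$ is the rank-$n$ truncation of $\Sigma$, then $\|M_0\|_F\ge g\sigma_{n+1}/2$. By (D.1), this prefix has $d(P)\ge\min\{1,\sqrt Tg\sigma_{n+1}\}/89$, as claimed in Section 4.2.

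### D.3 THEOREM 3(ii)

**Idea of the proof.** We build a small set of vectors that has large correlation with every direction. Using it for both queries and readouts exposes the Frobenius norm and the operator norm in Lemma 8.

**Proof.** We first show that, for every integer $k\ge1$, some instance of size at most $6\cdot3^kr$ has

$$H_n\ge(g\Phi_{n,k}+\bar\nu)/6.\tag{D.2}$$

If $n\ge r$, skip Steps 1–3 and take $\mathcal X=\emptyset$ in Step 4.

*Step 1: weights and groups.* Let $m$ attain the maximum defining $\Phi_{n,k}$, and put $\tau=(S_m+(k-1)/\sigma_m)^{-1}$. Set $w_i=\tau/\sigma_i$ for $i\le m$ and $w_i=0$ otherwise, and let $W=\operatorname{diag}(\sqrt{w_i})$. Then $\sum_iw_i\le1$ and $w_i\le1/k$.

Assign the indices $1,\dots,m$ one at a time to the currently lightest of $k$ groups. Every group ends with total weight at most $2/k$. For $\mathbf h\in\mathbb R^m$, let $\mathbf h^{(j)}$ agree with $\mathbf h$ on group $j$ and vanish elsewhere.

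*Step 2: test vectors.* Take a Sylvester–Hadamard matrix of order between $m$ and $2m-1$, and let $\mathcal H$ be the list of its rows restricted to the first $m$ columns. The average of $\xi\xi^\top$ over $\mathcal H$ is $I_m$.

Let $\mathcal C$ be a maximal $1$-separated subset of the unit sphere of $\mathbb R^k$. Comparing volumes gives $|\mathcal C|\le3^k$. By maximality, every unit vector has inner product at least $1/2$ with some member of $\mathcal C$. Define

$$\mathcal X=\mathcal H\cup\Big\{\sqrt{k/2}\,\sum_{j=1}^kc_j\,\xi^{(j)}:\ \xi\in\mathcal H,\ \mathbf c\in\mathcal C\Big\}.$$

By Step 1, $\|W\mathbf x\|\le1$ for every $\mathbf x\in\mathcal X$, after padding with zeros.

For any $\mathbf h\in\mathbb R^m$, the average of $\sum_j\langle\mathbf h,\xi^{(j)}\rangle^2$ over $\mathcal H$ is $\|\mathbf h\|^2$. Choose $\xi$ attaining at least this average, and then choose $\mathbf c$ close to the direction of $(\langle\mathbf h,\xi^{(j)}\rangle)_j$. This gives

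$$\max_{\mathbf x\in\mathcal X}\langle\mathbf h,\mathbf x\rangle\ge\sqrt{k/8}\,\|\mathbf h\|.\tag{D.3}$$

*Step 3: every prefix misses some pair.* Let $M$ be as in Lemma 8. Averaging over $\mathcal H$ gives $\max_{\mathbf y\in\mathcal X}\|M\mathbf y\|\ge\|M\|_F$. Applying (D.3) to a top right singular vector of $M$ gives $\max_{\mathbf y\in\mathcal X}\|M\mathbf y\|\ge\sqrt{k/8}\,\|M\|_{\rm op}$. Now apply (D.3) to $\mathbf h=M\mathbf y$ and use Lemma 8:

$$\max_{\mathbf x,\mathbf y\in\mathcal X}\mathbf x^\top M\mathbf y\ge\tau\sqrt{\frac k8\max\Big\{m-n,\frac k8\Big\}}\ge\tau\sqrt{\frac{k(m-n+k)}{72}}\ge\frac{\Phi_{n,k}}9.\tag{D.4}$$

*Step 4: the instance.* Let the tokens be the vectors

$$v\in\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_r\}\cup\{\pm W\mathbf x:\mathbf x\in\mathcal X\},$$

with $\mathbf q_v=v$ and $\mathbf g_v=gv$. Their number is at least three and at most $2r+1+2(2r-1)(3^k+1)\le6\cdot3^kr$. Apply Lemma 7 with $\beta=\bar\nu/(2g)$ and uniform $D$. Then $B^\star=\Sigma$, and the largest oscillation of $\nu$ is $\bar\nu$, attained at the query $\mathbf e_1$.

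At the first token of a task with query $\mathbf q$ and sign $\zeta$, the residual is $f-\zeta h$, where

$$f(v)=\mathbf q^\top(B_P-\Sigma)\mathbf g_v,\qquad h(v)=\beta\langle\mathbf q,\mathbf e_1\rangle\langle\mathbf g_v,\mathbf e_1\rangle.$$

Oscillation is a seminorm, so $\max_\zeta\operatorname{osc}(f-\zeta h)\ge\max\{\operatorname{osc}f,\operatorname{osc}h\}$. The vocabulary is closed under negation, so $\operatorname{osc}f=2\max_v|f(v)|$. Maximizing over $\mathbf q$ and using (D.4) gives

$$H_n\ge\max\{2g\Phi_{n,k}/9,\ \bar\nu\},$$

which implies (D.2).

*Step 5: choosing $k$.* Let $N\ge36r^2$ and $k=\lfloor\log_3\sqrt N\rfloor\ge1$. The instance has size at most $6r\sqrt N\le N$. Also $k\le\ln N<2.2(k+1)\le4.4k$, so $k\le u\le5k$ for $u=\lceil\ln N\rceil$. Proposition 2(c) gives $\Phi_{n,u}\le5\Phi_{n,k}$, and (D.2) yields $H_n\ge(g\Phi_{n,u}+\bar\nu)/30$. ∎
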